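\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lam}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pred}{\mathrm{pred}}

\title{Learning-Augmented Range Sums:\\ Near-Optimality Among All Data Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-augmented search trees use predicted frequencies to compete with the best static search tree. For range queries, that benchmark can be a factor $\Theta(\log n)$ worse than the best data structure. We compete with the best data structure instead. For every distribution over point updates and range sums on $n$ keys, we build from the frequencies a tree of counters whose expected cost is within a factor $O(\log\log\log n)$ of every cell-probe data structure, including randomized and amortized ones designed for that distribution. This factor is tight. Some distribution can be served with $O(1)$ probes per operation, although every structure that stores fixed linear combinations of the values pays $\Omega(\log\log\log n)$. The first result uses a nested form of the information transfer method. The second uses constant-rate codes in which the average message symbol can be decoded from many disjoint intervals of the codeword.
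\end{abstract}

\section{Introduction}

Range queries are a main reason to keep keys in a tree and not in a hash table. Lin, Luo and Woodruff \cite{LLW} proposed shaping the tree with a frequency oracle. They answer a range sum by walking from the root to the two boundaries of the range, so they suggest learning the frequencies of the boundaries. Their analysis assumes that the ranks are randomly ordered, and their modification for general orders no longer speeds up range queries. Later work obtained static optimality for every distribution \cite{CCSC}.

Static optimality compares a tree only with other search trees. It does not tell us how fast range sums can be once their frequencies are known. We answer this question for every distribution, up to a triply logarithmic factor. Our contributions are as follows.
\begin{itemize}
\item For each distribution $\D$ over updates and ranges we define an explicit quantity $\Phi(\D)$ and a \emph{learned sum tree} with expected cost $O(\Phi(\D))$ (Theorem~\ref{thm:upper}).
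\item We prove that every cell-probe data structure has cost $\Omega(\Phi(\D)/\log\log\log n)$ on $\D$ (Theorem~\ref{thm:main}). Nothing is assumed about $\D$, and the two ends of a range may be arbitrarily correlated. The resulting guarantee tolerates noisy frequencies (Theorem~\ref{thm:noise}).
\item We prove that the factor $\log\log\log n$ is necessary, both for our tree and for every other linear structure (Theorem~\ref{thm:gap}).
\end{itemize}

\subsection{Motivation for Learning-Augmented Sum Trees}

The entropy of the boundaries is the wrong measure for range sums. If queries are uniformly random and only a $1/n$ fraction of operations are updates, a table of prefix sums costs $O(1)$ per operation. If all ranges have constant length, a plain array costs $O(1)$. In both cases a search tree can need $\Omega(\log n)$. A general distribution mixes such regimes, with a different balance of reads and writes at each location and scale.

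Our tree makes a rent-or-buy decision at each location and scale. The difficulty is to show that these local costs add up for an arbitrary data structure, which may buffer updates, rebuild in the background, or mix unrelated values in one cell. Theorem~\ref{thm:gap} shows that such mixing does help, and Theorem~\ref{thm:main} bounds by how much.

\subsection{Related Work}

Chen, Cao, Stepin and Chen \cite{CCSC} and Zeynali, Kamali and Hajiesmaili \cite{ZKH} give statically optimal learning-augmented dictionaries. The closest earlier treatment of weighted sums is by Hampapuram and Fredman \cite{HF}, whose biweighted trees balance updates against prefix queries in the semigroup model. Fredman \cite{Fre} studied the model that we call linear, and our construction starts from the forest behind Fenwick's tree \cite{Fen}. Berendsohn and Soko{\l}owski \cite{BS} prove a different kind of optimality beyond the worst case, for decremental tree sums in the group model.

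In the cell-probe model, Fredman and Saks \cite{FS} introduced the chronogram method. P\u{a}tra\c{s}cu and Demaine \cite{PD} introduced information transfer and obtained the tight $\Omega(\log n)$ bound and the update--query trade-off. These results concern particular hard distributions, and we know of no earlier near-tight cell-probe bound for all distributions. Sections~\ref{sec:short} and~\ref{sec:longq} adapt these two methods.

Information transfer uses one tree over time for all keys. For Wilber's first bound on binary search trees, using a single reference tree is known to lose a factor of about $\log\log n$ \cite{CCS,LW}. Section~\ref{sec:longu} instead charges different updates at nested time scales. Its successive conditioning is in the spirit of converse proofs for multilevel diversity coding \cite{YZ}. Codes with many disjoint recovery sets appear in private information retrieval \cite{FVY}. In Section~\ref{sec:gap} the recovery sets must also be intervals.

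\section{Preliminaries}

Logarithms are binary, $\Ent$ denotes entropy, and $n$ is sufficiently large.

\textbf{Range Sums:} The word size is $w\ge 3\log n$. We maintain an array $A[1..n]$, initially zero, over the field $\mathbb F$ of integers modulo a $w$-bit prime. Put $\delta=\log|\mathbb F|\ge w-1$. An update adds a value to some $A[i]$. A query $e=[a,b]$ returns $A[a]+\dots+A[b]$. A distribution $\D$ gives probability $p_i$ to updating key $i$ and probability $q_e$ to query $e$, where $\sum p_i+\sum q_e=1$. The oracle predicts $\D$ and says nothing about the values.

\textbf{Cell-Probe Structures:} Cells and addresses have $w$ bits. The cost of an operation is one plus the number of cells it probes. Computation is free, as is access to $\D$, to a random tape, and to the serial number of the operation. Answers must always be correct. We may assume that an operation does all its writes last. The cost on $\D$ is the limit superior, as $m\to\infty$, of the expected average cost of $m$ independent operations from $\D$. The values are chosen by an adversary who sees the operations but not the tape. $\OPT(\D)$ is the infimum of this cost over all structures.

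\textbf{Linear Structures:} In a linear structure each cell, or \emph{counter}, holds a fixed linear form in $A$. An update changes all counters that involve its key. A query returns a fixed linear combination of counters. Fenwick trees and static search trees with subtree sums are examples. The cost of a linear structure depends only on the frequencies of the operations and not on their order.

\textbf{Segments and Points:} Put $x_j=p_1+\dots+p_j$. Key $i$ owns the segment $[x_{i-1},x_i)$, and query $e=[a,b]$ owns $I_e=[x_{a-1},x_b)$. In the analysis, each update receives an independent uniform \emph{point} in the segment of its key. It contributes to a later query $e$ exactly when its point lies in $I_e$. A random operation is an update with point in a given set $B\subseteq[0,x_n)$ with probability $|B|$, the measure of $B$.

\section{Learning-Augmented Sum Trees}

We first assume a perfect oracle. Section~\ref{sec:noise} removes this assumption.

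\subsection{Sum Tree Operations}

\subsubsection{Initialization}

Let $L=\lceil\log n\rceil$. A \emph{block} of level $l\in\{0,\dots,L\}$ is an interval $[i2^{-l},(i+1)2^{-l})\subseteq[0,1)$. The blocks form a binary tree. Multiples of $2^{-L}$ are \emph{grid points}.

Fix a uniformly random \emph{marker} in the segment of each key, using $x_i$ if $p_i=0$. Let $\sigma(y)$ be the sum of the entries whose markers are less than $y$. A counter for $[y,y')$ holds $\sigma(y')-\sigma(y)$. Its expected update cost per operation is at most $y'-y$.

For each $0\le j\le n$, and for $y$ equal to $x_j$ rounded down or up to the grid, we keep the counter $A[1]+\dots+A[j]-\sigma(y)$. It involves only keys with markers between $x_j$ and $y$. These counters therefore have total expected update cost at most $(2n+2)2^{-L}=O(1)$.

The \emph{canonical blocks} of $e$ are the maximal blocks inside $I_e$. If $x_{a-1}$ and $x_b$ round down to the same grid point, two of the above counters answer $e=[a,b]$. Otherwise two of them reduce $e$ to the sum over its canonical blocks. We keep a counter for the root. We now describe how to sum the canonical blocks that are left children, which we call \emph{left blocks}. Right children are handled by a mirror-image construction with its own counters.

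For a left block $B$ not starting at $0$, let $\pred(B)$ be the unique left block that ends where $B$ starts. It is larger than $B$. These links define the \emph{predecessor forest}.

\begin{fact}\label{fact:path}
The canonical left blocks of $e=[a,b]$ form a downward path in the predecessor forest, and $x_b$ lies in the right sibling of each of them.
\end{fact}
\begin{proof}
A left block inside $I_e$ is maximal exactly when its sibling contains $x_b$. The left siblings of the blocks containing $x_b$ are adjacent and decrease in size, so each is the predecessor of the next. Those inside $I_e$ form a final run of this sequence.
\end{proof}

Let $c(B)$ be the total probability of the queries for which $B$ is canonical. A left block is \emph{light} if $c(B)<|B|$ and \emph{heavy} otherwise.

\subsubsection{Light Blocks}

We decide from the top down which blocks are \emph{stored}, that is, have their own counter. The root is stored. The \emph{load} $\pi(B)$ of any other block is the sum of two terms: $c(B)$ if $B$ is a light left block, and the load of its parent if that parent is not stored. We call $B$ \emph{bought} if $\pi(B)\ge|B|$. All bought blocks and all blocks of level $L$ are stored. A query sums a light block by reading the maximal stored blocks inside it. Put
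\[U=\sum_{B\text{ bought}}|B|.\]

\begin{lemma}\label{lem:light}
Updating and reading stored blocks has expected cost $O(1+U)$. In particular, $\sum_{B\text{ light}}c(B)=O(1+U)$.
\end{lemma}
\begin{proof}
A stored block $B$ other than the root is read with probability $\pi(B)$. The first term of the load is below $|B|$ and the second is below $2|B|$. The stored blocks have total length at most $2+U$. Finally, every light canonical block causes at least one read.
\end{proof}

\subsubsection{Heavy Blocks}

We partition the heavy blocks into \emph{zones}, which are subtrees of the predecessor forest. The root of a zone is its \emph{top}. Process the heavy blocks from large to small. If $\pred(B)$ is heavy, its zone has top $T$, and $c(B)\ge|T|$, then $B$ joins that zone. Otherwise $B$ becomes the top of a new zone. A top is \emph{proper} if it has a heavy predecessor. Put
\[Q=\sum_{T\text{ proper top}}c(T).\]
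For each leaf $Y$ of a zone, and each block $B$ on the path from the top to $Y$ inclusive, we keep a counter from the left end of $B$ to the right end of $Y$. The path of a query meets a zone in a run of adjacent blocks. Extend this run to a leaf. The sum over the run is then one of that leaf's counters or the difference of two.

\begin{lemma}\label{lem:heavy}
Updating and reading zone counters has expected cost $O(1+U+Q)$.
\end{lemma}
\begin{proof}
Sizes at least halve along a path. So the counters of a leaf $Y$ in a zone with top $T$ have total length at most $4|T|\le4c(Y)$. A query passes through at most one leaf of each zone. Hence the total cost is at most six times the expected number of zones met.

Apart from the zone of its first block, a query enters each zone at the top, coming from a light or a heavy predecessor. The expected number of zones met is thus at most $1+\sum_{B\text{ light}}c(B)+Q$. Now apply Lemma~\ref{lem:light}.
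\end{proof}

\subsection{General Distributions}

Let $U'$ and $Q'$ be the corresponding quantities for right children, and define
\[\Phi(\D)=1+U+Q+U'+Q'.\]
Each of the last four terms is at most $L$, and none depends on the markers. Lemmas~\ref{lem:light} and~\ref{lem:heavy} give the following.

\begin{theorem}\label{thm:upper}
The learned sum tree is a linear structure with $O(n\log n)$ counters. Its expected cost on $\D$ is $O(\Phi(\D))$.
\end{theorem}

The counters used by each operation can be tabulated in polynomial time and space, after which the same bound holds for running time on a word RAM. Our main theorem, proved in Section~\ref{sec:lower}, is the converse.

\begin{theorem}\label{thm:main}
For every distribution $\D$,
\[\Phi(\D)=O(\log\log\log n)\cdot\OPT(\D).\]
\end{theorem}

\subsection{Noisy Oracles and Robustness}\label{sec:noise}

\begin{theorem}\label{thm:noise}
Suppose the predicted distribution $\hat\D$ satisfies $\hat\D\le\gamma\D$ and $\D\le\gamma\hat\D+n^{-4}$ pointwise. Then the sum tree built from $\hat\D$ has expected cost $O(\gamma^2\log\log\log n)\cdot\OPT(\D)$ on $\D$.
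\end{theorem}
\begin{proof}
There are $O(n^2)$ possible operations, and each touches $O(n\log n)$ counters. By linearity the cost on $\D$ is $O(\gamma\Phi(\hat\D))$. It remains to show that $\OPT(\hat\D)=O(\gamma)\OPT(\D)$.

Write $\D=\hat\D/\gamma+(1-1/\gamma)\D'$ for a distribution $\D'$. Before each operation from $\hat\D$, use the tape to insert a geometric number of dummy operations from $\D'$, with mean $\gamma-1$. Dummy updates add zero. The result is an independent sequence from $\D$, which we pass to a structure for $\D$. Except with probability exponentially small in $m$, the first $m$ operations become at most $2\gamma m$. The exception is negligible, since the number of cells does not depend on $m$.
\end{proof}

To guard against arbitrary predictions, also keep the plain array and work in phases of $n^2$ operations. If a phase has used $n^2\log n$ probes, finish it with a Fenwick tree and then rebuild the counters. This increases the amortized cost by at most a constant factor and caps it at $O(\log n)$.

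\section{Optimality Among All Data Structures}\label{sec:lower}

Fix a structure of cost $\kappa\ge1$ on $\D$. We show that $U+Q=O(\kappa\log\log L)$. The mirror-image argument bounds $U'+Q'$. We may assume $\kappa\le L$.

Run $m$ independent operations, where $m$ is a sufficiently large power of two. Give each time $a$ an independent uniform value $\Delta_a\in\mathbb F$, which queries ignore. Fix the tape so that the expected number of probes is at most $2\kappa m$. By the \emph{positions} we mean the operations and their points, without the values.

An \emph{$h$-period} is a set of times $\{i2^h+1,\dots,(i+1)2^h\}$. If operation $b$ reads a cell last written by operation $a$, we say that its (address, content) pair is \emph{transferred} from $a$ to $b$. The \emph{height} of the transfer is the least $h$ for which $a$ and $b$ share an $h$-period. For a time interval $X$ immediately followed by $Y$, let $M(X,Y)$ be the incidence matrix with a row for each query in $Y$ and a column for each update in $X$.

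\begin{fact}[Information transfer \cite{PD}]\label{fact:it}
Fix the positions, and let $W$ be the set of pairs transferred from $X$ to $Y$. Then $W$ and the values outside $X$ determine the answers in $Y$. Moreover, $\E|W|=\Omega(\operatorname{rank}M(X,Y))$.
\end{fact}
\begin{proof}
Compute the memory before $X$ and simulate $Y$. A cell not yet written in $Y$ is taken from $W$ if it appears there, and from the old memory otherwise. This proves the first claim. It follows that $\delta\cdot\operatorname{rank}M(X,Y)\le\Ent(W)\le(2w+1)\E|W|+1$.
\end{proof}

\subsection{Certificates}

A certificate is an integer interval $(k,l]\subseteq(0,L]$. Informally, it is a range of heights in which an operation should cause a transfer.

\textbf{Update Certificates:} Let $B$ be a bought block of level $l$ whose nearest stored proper ancestor $R$ has level $k$. Each point $z\in B$ receives the certificate $(k,l]$, and an update inherits the certificates of its point. The queries counted in $\pi(B)$ are distinct and contain $B$. By Fact~\ref{fact:path} they end in $R$. Therefore
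\begin{equation}\label{eq:U}
\sum\{q_e:\ z\in I_e\subseteq[0,z+2^{-k})\}\ \ge\ 2^{-l}.
\end{equation}

\textbf{Query Certificates:} Let $T$ be a proper top of level $l$, and let the zone of $\pred(T)$ have its top at level $k$. Each query for which $T$ is canonical receives the certificate $(k,l]$, with \emph{witness} $T$. Since $T$ did not join that zone,
\begin{equation}\label{eq:Q}
c(T)<2^{-k}.
\end{equation}

The certificates of one update are disjoint because bought blocks are stored. Those of one query are disjoint because zones are connected. A random operation has $U$ update certificates and $Q$ query certificates in expectation.

A query with a chosen witness is \emph{visible} from $X$ if the witness contains the point of an update in $X$.

\begin{fact}\label{fact:tri}
Visible queries with distinct witnesses of the same level have linearly independent incidence rows over the updates of $X$.
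\end{fact}
\begin{proof}
Pick one update in each witness. Each query ends in the sibling of its witness, so it misses all witnesses further right. This gives a triangular submatrix with unit diagonal.
\end{proof}

\subsection{Certificates of Similar Length}\label{sec:short}

\begin{lemma}\label{lem:class}
For every integer $1\le D\le 2L$, the certificates with length in $(D/2,D]$ contribute $O(\kappa)$ to $U+Q$.
\end{lemma}
\begin{proof}
Consider only these certificates, and treat updates and queries separately. Starting at a uniform offset in $\{0,\dots,20D-1\}$, cut the heights into windows $J=(\alpha,\beta]$ of length $20D$. A certificate $(k,l]$ \emph{fits} $J$ if $k\ge\alpha+8D$ and $l\le\beta-1$. Let $\mu_J$ be the probability that an operation has a certificate fitting $J$.

If $k\ge20D$, the certificate fits some window with probability at least $1/2$. An operation has $O(1)$ certificates with $k<20D$, and $O(1)$ in each window. So for some offset the contribution is $O(1+\sum_J\mu_J)$. We show that $\sum_J\mu_J=O(\kappa)$.

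\emph{Updates.} Let $X$ be an $\alpha$-period in the first half of its $\beta$-period, and let $Y$ be the part of that $\beta$-period after $X$. Take an update in $X$ with point $z$ and a fitting certificate $(k,l]$. Call it good if $Y$ contains a query counted in \eqref{eq:U} and no other update of $X$ has its point in $[z,z+2^{-k})$. Since $|Y|\ge2^l$, it is good with probability at least $0.6(1-2^{\alpha-k})\ge1/2$. The good updates, sorted by point, and their queries form a triangular submatrix with unit diagonal. Hence $\E\operatorname{rank}M(X,Y)\ge\mu_J2^{\alpha-1}$.

\emph{Queries.} Let $Y$ be an $\alpha$-period in the second half of its $\beta$-period, and let $X$ be the part of that $\beta$-period before $Y$. Keep only queries with a fitting certificate, and fix one such certificate for each. Each is visible from $X$ with probability at least $0.6$. By Fact~\ref{fact:tri} and \eqref{eq:Q}, the visible queries whose rows lie in a given subspace of dimension $r$ have total probability at most $r\cdot20D\cdot2^{-\alpha-8D}$.

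Reveal the operations of $Y$ one at a time. The span of the rows kept so far has expected dimension at most $\mu_J2^\alpha$. So each step increases the dimension with probability at least $(0.6-20D2^{-8D})\mu_J\ge\mu_J/2$. Again the expected rank is at least $\mu_J2^{\alpha-1}$.

In either case there are $m/2^{\alpha+1}$ pairs $(X,Y)$ for $J$. A transfer from $X$ to $Y$ has height in $J$, so each read is counted for at most one window and one pair. Fact~\ref{fact:it} now gives $m\sum_J\mu_J=O(\kappa m)$.
\end{proof}

Put $g=8\lceil\log L\rceil$, and call a certificate \emph{long} if its length is at least $2g$. By Lemma~\ref{lem:class}, the other certificates contribute $O(\kappa\log g)=O(\kappa\log\log L)$. Let $U^*$ and $Q^*$ be the contributions of the long ones. We say that $(\alpha,\beta]$ \emph{surrounds} $(k,l]$ if $\alpha+g\le k$ and $l\le\beta-g$.

\subsection{Long Query Certificates}\label{sec:longq}

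\begin{lemma}\label{lem:longq}
$Q^*=O(\kappa)$.
\end{lemma}
\begin{proof}
Choose a time $t$ uniformly from $[2^L,m)$. The \emph{epoch} of $J=(\alpha,\beta]\subseteq(0,L]$ is $X=(t-2^\beta,t-2^\alpha]$. Consider the queries having a certificate surrounded by $J$, and fix one such certificate for each. Each is visible from $X$ except with probability $\exp(-2^{g-1})$.

Let $S$ be the set of those visible queries that, if issued at time $t+1$, would read no cell last written in $X$. Let $q(S)$ be their total probability. By Fact~\ref{fact:tri} and \eqref{eq:Q}, $S$ contains $r\ge q(S)2^{\alpha+g}/L$ queries with independent rows.

Condition on the positions and the values outside $X$. We can describe the values in $X$ by giving
\begin{enumerate}
\item the addresses and current contents of the $R$ cells written during $(t-2^\alpha,t]$,
\item the names of the $r$ queries, and
\item $|X|-r$ values whose coordinates complete the $r$ rows to a basis.
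\end{enumerate}
Indeed, the first item and the memory before $X$ suffice to simulate the $r$ queries. Thus
\[\delta|X|\le(2w+1)\E R+(2\log n+1)\E r+2+\delta(|X|-\E r).\]
Since $w\ge3\log n$, this gives $\E r=O(\E R+1)$. Averaged over $t$ and the conditioning, $\E R=O(\kappa2^\alpha)$. Hence $\E q(S)=O(\kappa L2^{-g})=O(L^{-6})$.

There are at most $L^2$ choices of $J$. So, with $o(1)$ exceptions in expectation, a query at time $t+1$ reads a cell from the epoch of every $J$ that surrounds one of its certificates. If it has $s$ long certificates, group them into $\lfloor s/3\rfloor$ consecutive triples. The hull of a triple surrounds its middle member, and these hulls have disjoint epochs. The expected number of probes at time $t+1$ is therefore at least $(Q^*-2)/3-o(1)$. It is also $O(\kappa)$.
\end{proof}

\subsection{Long Update Certificates}\label{sec:longu}

A query must make its own reads, but work for an update can be done by other operations and shared with other updates. This case needs a different argument.

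Fix $J=(\alpha,\beta]$ and an update at time $a$. Let $X$ be its $\alpha$-period and $Y$ the part of its $\beta$-period after $X$. The update is \emph{isolated} in $J$ if its column of $M(X,Y)$ is outside the span of the other columns. In that case $\Delta_a$ is determined by the answers in $Y$ and the values outside $X$.

\begin{lemma}\label{lem:iso}
Fix $J$. The probability that the operation at a uniformly random time is an update that has a certificate surrounded by $J$, but is not isolated in $J$, is $O(2^{-g/2})$.
\end{lemma}
\begin{proof}
For all but a $2^{-g/2}$ fraction of times we have $|Y|\ge2^{\beta-g/2}$. Fix such a time and put $\varepsilon=2^{-\alpha-g}$. Call a point $z$ useful if some query $e$ of $Y$ satisfies $z\in I_e\subseteq[0,z+\varepsilon)$. By \eqref{eq:U}, a point with a surrounded certificate is useful except with probability $\exp(-2^{g/2})$.

Now fix all other operations. Every point determines a column, and useful points at pairwise distance at least $\varepsilon$ have independent columns, by triangularity. The other columns span a space of dimension less than $2^\alpha$. So the useful points whose columns lie in this space are covered by $2^\alpha$ intervals of length $2\varepsilon$. They have measure at most $2^{1-g}$.
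\end{proof}

A family of intervals is \emph{laminar} if any two members are nested or disjoint. The next lemma lets one height serve many nested intervals, provided that they are charged to different updates.

\begin{lemma}[Nested information transfer]\label{lem:nested}
Fix the positions, and let $C$ be the expected number of probes. Let $\Lam$ be a laminar family of intervals in $(0,L]$, with each height in at most $d$ members. For $J\in\Lam$ let $E_J$ be a set of updates isolated in $J$, and suppose $E_J\cap E_{J'}=\emptyset$ whenever $J'\subsetneq J$. Then
\[\sum_{J\in\Lam}|E_J|=O\Bigl(\Bigl(1+\frac{d\log L}{w}\Bigr)(C+m)\Bigr).\]
\end{lemma}
\begin{proof}
For $1\le h\le L$, let $W_{a,h}$ be the set of pairs transferred from time $a$ at height $h$. Then $\sum_{a,h}\E|W_{a,h}|\le C$. Put
\[b_h=\sum_a\Ent(W_{a,h}),\qquad \lambda_h=\sum_a\Ent(W_{a,h}\mid\Delta_{\le a}).\]
The second quantity accounts for adaptivity: later values can affect which writes of $a$ are read.

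Entropy is at most cross-entropy. Coding $|W_{a,h}|$ by a geometric law of ratio $1/L$ gives $\Ent(W_{a,h})\le(2w+\log L)\E|W_{a,h}|+2/L$. Given $\Delta_{\le a}$, the set $W_{a,h}$ is a subset of the $N_a$ known writes of operation $a$. Coding it by independent bits of bias $1/L$ gives $\Ent(W_{a,h}\mid\Delta_{\le a})\le\E|W_{a,h}|\log L+2\E N_a/L$. Therefore
\begin{equation}\label{eq:budget}
\sum_hb_h=O(wC+m),\qquad\sum_h\lambda_h=O(C\log L).
\end{equation}

Write $W_J(X)=(W_{a,h})_{a\in X,h\in J}$, and let $\bar X$ be the set of times outside $X$. Suppose an interval $X$ is cut into consecutive intervals $X_1,X_2,\dots$. We claim that for every set $Z$ of times,
\begin{equation}\label{eq:refine}
\sum_i\Ent(W_J(X_i)\mid\Delta_{\bar X_i\cup Z})\le\Ent(W_J(X)\mid\Delta_{\bar X\cup Z})+\sum_{a\in X,\,h\in J}\Ent(W_{a,h}\mid\Delta_{\le a}).
\end{equation}
Put $V_0=\Delta_{\bar X\cup Z}$ and $V_i=\Delta_{X_i}$. The $i$th term on the left is at most
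\[\Ent(W_J(X_i)\mid V_{<i})\le I(W_J(X);V_i\mid V_{<i})+\Ent(W_J(X_i)\mid V_{\le i}).\]
By the chain rule, the mutual informations sum to at most $\Ent(W_J(X)\mid V_0)$. Also $V_{\le i}$ includes $\Delta_{\le a}$ for each $a\in X_i$. This proves \eqref{eq:refine}.

For $J=(\alpha,\beta]\in\Lam$ define
\[f(J,Z)=\sum_{\alpha\text{-periods }X}\Ent(W_J(X)\mid\Delta_{\bar X\cup Z}),\qquad Z_J^-=\bigcup_{J'\subsetneq J}E_{J'},\qquad Z_J=Z_J^-\cup E_J.\]
By Fact~\ref{fact:it} and isolation, $W_J(X)$ and $\Delta_{\bar X}$ determine the values in $E_J\cap X$. These values are uniform and independent of $\Delta_{\bar X\cup Z_J^-}$. Hence
\[f(J,Z_J^-)=\delta|E_J|+f(J,Z_J).\]
The children of $J$ are the maximal members of $\Lam$ strictly inside it. Let $J^\circ$ be the set of heights of $J$ that lie in no child. Split $W_J(X)$ among the children and the heights in $J^\circ$, using subadditivity. For each child $J'=(\alpha',\beta']$, apply \eqref{eq:refine} to the $\alpha'$-periods cut into $\alpha$-periods, and use $Z_{J'}\subseteq Z_J^-$. We obtain
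\[\delta|E_J|+f(J,Z_J)\le\sum_{J'\text{ child of }J}f(J',Z_{J'})+\sum_{h\in J}\lambda_h+\sum_{h\in J^\circ}b_h.\]
Sum over $J$. Each $f$-term on the right cancels against one on the left, and the sets $J^\circ$ are disjoint. So $\delta\sum_J|E_J|\le\sum_hb_h+d\sum_h\lambda_h$, and \eqref{eq:budget} finishes the proof.
\end{proof}

We now need one laminar family that suits many updates at once. For a set $P$ of integers, let $v(\Lam,P)$ be the largest number of disjoint members of $\Lam$ that each contain at least two elements of $P$.

\begin{lemma}\label{lem:select}
Let $\eta\ge2$ be a power of two, and let $P$ be a random subset of $\{1,\dots,2^\eta\}$ with any distribution. Some laminar family $\Lam$ of intervals satisfies $\E|P|\le1+O(\log\eta)\cdot\E\,v(\Lam,P)$.
\end{lemma}
\begin{proof}
Let $\Lam_0$ be the family of dyadic intervals, and say that one of size $2^h$ has order $h$. For $1\le i\le\log\eta$, take all dyadic $V'\subset V$ of orders $j2^i$ and $(j+1)2^i$, for any $j$. Let $\Lam_i^+$ contain the part of $V$ to the right of $V'$, and let $\Lam_i^-$ contain the part to the left. Each family is laminar. Members with the same $V$ are nested, and a member with smaller $j$ lies inside a single dyadic interval of the order of $V'$.

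Fix $P$ with $|P|\ge2$. The dyadic intervals containing at least two elements of $P$ form a binary tree. It has $v_0=v(\Lam_0,P)$ leaves, each containing exactly two elements. Deleting the edges just below branching nodes leaves fewer than $2v_0$ paths. Write a path as $V_s\subset\dots\subset V_t$, indexed by order. The sets $V_t\setminus V_s$ of different paths are disjoint. Each $V_h\setminus V_{h-1}$ contains at most one element of $P$, and every element outside the leaves lies in such a set.

On one path, mark $h$ if $V_h\setminus V_{h-1}$ contains an element and lies to the right of $V_{h-1}$. Suppose there are $r$ marks. The ranges $(j2^i,(j+1)2^i]$ are the internal nodes of a binary tree on $(0,\eta]$, so at least $r-1$ of them contain two or more marks. For each $i$, at most two of these are not contained in $(s,t]$. Every remaining range $(a,b]$ yields a member of $\Lam_i^+$ that lies in $V_b\setminus V_a$ and contains two elements. For fixed $i$ these members are disjoint, also across paths. The left side is symmetric, so
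\[|P|\le2v_0+4v_0(1+2\log\eta)+\sum_{i=1}^{\log\eta}\bigl(v(\Lam_i^+,P)+v(\Lam_i^-,P)\bigr).\]
Adding $1$ to the right side covers the case $|P|\le1$. Take expectations and choose the family with the largest $\E\,v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to bound $U^*$. Call the intervals $(jg,(j+1)g]\subseteq(0,L]$ \emph{slots}. Every long certificate contains a slot. For an update, let $P$ contain one slot from each of its first, third, fifth, \dots\ long certificates. For a query let $P=\emptyset$. Then $\E|P|\ge U^*/2$. Any run of slots that contains two members of $P$ surrounds a certificate of the update.

Apply Lemma~\ref{lem:select} to the slots with $\eta=O(\log L)$, and restrict the resulting family to existing slots. This gives a laminar family $\Lam$ in $(0,L]$ with each height in at most $d=L/g$ members. Note that $d\log L\le w$.

For each update choose $v(\Lam,P)$ disjoint members that each contain two of its slots. Put the update in $E_J$ for each chosen $J$ in which it is isolated. By Lemma~\ref{lem:iso}, the expected number of discarded choices is $O(L^22^{-g/2})=o(1)$ per operation. Averaging Lemma~\ref{lem:nested} over the positions gives $\E\,v(\Lam,P)=O(\kappa)$. Hence $U^*=O(\kappa\log\log L)$. Together with Lemmas~\ref{lem:class} and~\ref{lem:longq}, this shows $\Phi(\D)=O(\kappa\log\log L)$.
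\end{proof}

\section{Tightness of the Triple Logarithm}\label{sec:gap}

\begin{theorem}\label{thm:gap}
For every large $n$ there is a distribution $\D$ with $\OPT(\D)=O(1)$ on which every linear structure has cost $\Omega(\log\log\log n)$. In particular, $\Phi(\D)=\Omega(\log\log\log n)$.
\end{theorem}

We assign to different regions of the array intervals of time scales that are far from laminar. A linear structure pays for every interval, while a code serves all of them together.

\subsection{Codes with Many Recovery Intervals}

\begin{lemma}\label{lem:code}
For every $r\ge1$ there is a linear code over $\mathbb F$ with $N$ message symbols and length $S\le5N$, where $N=2^{\Theta(4^r)}$ is a power of two, with the following property. Each message symbol has a set of disjoint intervals of $\{1,\dots,S\}$, and is a fixed linear combination of the code symbols in each of them. The total number of these intervals is between $rN/4$ and $N^2$.
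\end{lemma}
\begin{proof}
Put $\Lambda=2\cdot4^r$. There is one message symbol for each triple $(x,d,\rho)$ of integers with $0\le x<2^\Lambda$, \emph{class} $d\in\{4,4^2,\dots,4^r\}$ and $0\le\rho<d$. For this symbol put $k=\Lambda/d-1$ and
\[j_i=\rho+id,\qquad t_{-1}=t_0=x,\qquad t_{i+1}=t_{i-1}+2^{j_i}\qquad(0\le i\le k).\]
By induction, $2^{j_i-1}\le t_{i+1}-t_i\le2^{j_i}$.

The symbol uses registers $c_0,\dots,c_k$. Register $c_i$ has \emph{scale} $j_i$, is born just after time $t_{i-1}$, and dies at time $t_{i+1}$. Register $c_0$ is private and initially holds the message symbol. For $i\ge1$, $c_i$ is the shared register named $(t_{i-1},j_i)$, which initially holds zero. A class and a name determine $\rho$, $i$ and $x$. So a shared register serves at most one symbol of each class.

At a time $t\in(t_i,t_{i+1}]$ with $0\le i<k$, the symbol is an edge from its \emph{lower} end $c_i$ to its \emph{upper} end $c_{i+1}$. These edges form a graph $G_t$ on the living registers. For $t=1,2,\dots$, the encoder takes each register that dies at time $t$, emits its content as the next code symbol, and subtracts that content from all registers in its component of $G_t$.

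\emph{No component of $G_t$ has two dying registers.} The age of a register is $t$ minus its birth time. Its \emph{slack} is its scale minus the logarithm of its age, so it is dying exactly when its slack is zero. Consider an edge of class $d$ whose upper end has scale $j$. The upper end has age at most $2^{j-d}$. The lower end has the same age if it is private. If it is shared, it is older by an amount in $[2^{j-2d-1},2^{j-2d}]$. Consequently:
\begin{itemize}
\item[(a)] the upper end has slack at least $d$;
\item[(b)] a shared lower end has slack less than $d+1$.
\end{itemize}
Follow a simple path from a dying register. We claim that after an edge of class $d$ the slack is at least $d-1$, and is at most $2d$ if the register reached is shared. A private register has degree one, so reaching it ends the path. Suppose we are at a register with scale $j$ and slack $s$, and the next edge has class $d'$. Consecutive edges have different classes, so there are two cases.
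\begin{itemize}
\item This is the first edge, or $d'\ge4d$. Then $s\le d'/2$, so by (a) we are at the lower end. Crossing the edge raises the scale by $d'$. It lowers the age by at most $2^{j-d'}$, which is at most half the age. The new slack lies in $[d'+s,d'+s+1]\subseteq[d',2d']$.
\item $d'\le d/4$. Then $s\ge d-1\ge2d'$, so by (b) we are at the upper end. Our age is at most $2^{j-2d'}$. The next register has scale $j-d'$ and age at most $2^{j-2d'+1}$, so its slack is at least $d'-1$. If it is shared, (b) gives the upper bound.
\end{itemize}
Thus every later register on the path has slack at least $3$ and is not dying.

\emph{Decoding.} Let the message symbol have value $\xi$. Subtractions preserve the difference across an edge, and each register is zero just after it dies. So if $c_i-c_{i+1}=(-1)^i\xi$ just after time $t_i$, then $c_{i+1}=(-1)^{i+1}\xi$ just after time $t_{i+1}$. At that moment $c_{i+2}$, if it exists, is born holding zero. By induction these equations hold for all $i<k$. Register $c_{i+1}$ held zero just after $t_i$, so $\pm\xi$ is a sum of code symbols emitted during $(t_i,t_{i+1}]$. This gives $k$ disjoint intervals.

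\emph{Counting.} The number of message symbols is $N_0=2^\Lambda\sum_dd\in[\Lambda2^{\Lambda-1},\Lambda2^\Lambda]$. All birth times are below $2^{\Lambda+1}$, so there are at most $\Lambda2^{\Lambda+1}\le4N_0$ shared registers. Each register emits once, so $S\le5N_0$. The number of intervals is $2^\Lambda\sum_d(\Lambda-d)$, which lies between $rN_0/2$ and $N_0^2$. Finally, add unused message symbols, with no intervals, to reach a power of two.
\end{proof}

\subsection{A Distribution on Which Coding Helps}

Take the largest $r$ for which the code has $N^3\le\log n$. Then $r=\Theta(\log\log\log n)$. Put $F=N^7$. For each message symbol $i$, reserve a \emph{region} of $F^{2S}$ consecutive keys. This uses $2^{O(N\log N)}\le n$ keys.

With probability $1/2$, an operation updates a uniformly random reserved key. For each recovery interval $I=[u,v]$ of symbol $i$, cut region $i$ into $b=F^{2u}$ equal \emph{buckets}. Each bucket is updated with probability $\pi=1/(2Nb)$. We make it a query with probability $\theta=F^{-2v-1}/N^2$. These queries have total probability at most $1/F$. The remaining probability goes to the query $[1,1]$. Theorem~\ref{thm:gap} follows from the next two lemmas.

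\begin{lemma}
Every linear structure has cost at least $r/16$ on this distribution.
\end{lemma}
\begin{proof}
We may assume that the cost is at most $N$. The \emph{rate} of a counter is the total update probability of the keys it involves. Fix $(i,I)$. Call a counter large if its rate exceeds $N^3\pi$, small if its rate is below $\theta/N^3$, and medium otherwise.

There are at most $N/(N^3\pi)=2b/N$ large counters. The $b$ bucket queries together read at most $N/\theta$ counters. The small ones among them have total rate at most $1/N^2$, so they involve at most a $2/N$ fraction of the region.

Suppose that medium counters involve less than half of the region. Then at least $(1/2-2/N)b$ buckets contain a key that reaches the bucket queries only through large counters. Pick one such key in each. The incidence matrix of these buckets and keys is an identity matrix, and it factors through $2b/N$ counters. This is impossible for $N>8$.

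So at least half the keys of region $i$ lie in a counter with rate in $[\theta/N^3,N^3\pi]$. For different intervals of $i$ these ranges are disjoint, because $u'\ge v+1$ implies $N^2F^{-2u'}/2<N^{-5}F^{-2v-1}$. Each pair $(i,I)$ therefore adds at least $1/(4N)$ to the update cost, and there are at least $rN/4$ pairs.
\end{proof}

\begin{lemma}
Some cell-probe structure has cost $O(1)$ on this distribution.
\end{lemma}
\begin{proof}
Put $T_j=F^{2j+1}$. We keep the plain array, which answers all queries other than buckets, and a log of the last $T_S$ operations. There are three further components.

\emph{Encoding.} After every $N^2$ operations, arrange their updates to reserved keys in rows. Each row has one update per region, with zero updates as padding. By a Chernoff bound, $O(N)$ rows suffice in expectation. Encode the values of each row by Lemma~\ref{lem:code}. Append its $j$th code symbol, together with the list of its keys, to queue $j$. The list has $O(N^2\log N)=O(w)$ bits. The expected cost is $O(N^2+NS)$ per batch, or $O(1)$ per operation.

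\emph{Aggregation.} Every bucket has a working counter and a checkpoint. Every $T_j$ operations we empty queue $j$. When several tasks are due, we encode first and then take the queues in increasing order. For each $(i,I)$ with $j\in I$, multiply each queued symbol by its coefficient in the decoding of $i$ from $I$. Add the product to the working counter of the bucket of $(i,I)$ that contains the row's key in region $i$. If $I$ ends at $j$, copy the working counters of $(i,I)$ to their checkpoints. At that moment all queues in $I$ are empty, so by linearity each checkpoint is the true sum of its bucket.

Reading queue $j$ takes $O(T_j/N)$ expected probes. Since computation is free, each counter is written only once. Each region has at most one interval containing $j$, so at most $NF^{2j}\le T_j/N$ buckets are affected. Summed over $j$, the amortized cost is $O(S/N)=O(1)$.

\emph{Recent updates.} A reserved key and a time modulo $T_S$ fit in $\ell=O(N\log N)$ bits, and $\ell^2=O(w)$. For each $h\le\log T_S$, when an $h$-period ends we write the packed list of its (key, time) pairs, sorted by key. We obtain it by merging the lists of its two halves with $O(1+2^h\ell/w)$ probes. The amortized cost is $O(1+\ell^2/w)=O(1)$. This memory is reused every $T_S$ operations.

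A bucket query for $I=[u,v]$ reads its checkpoint and adds the updates to the bucket since the last multiple of $T_v$. That stretch of time is a union of at most $\ell$ periods. Binary search in their lists takes $O(\ell^2)$ probes, and each update found takes $O(1)$ more. The expected number found is at most $T_v\pi\le T_v/b$. So $(i,I)$ contributes
\[b\theta\cdot O(\ell^2+T_v/b)=O\bigl((\ell^2/F+1)/N^2\bigr)=O(1/N^2)\]
to the expected cost. There are at most $N^2$ such pairs.
\end{proof}

\section{Conclusion}

A frequency oracle and a fixed set of counters serve every distribution of updates and range sums within a factor $O(\log\log\log n)$ of any data structure, and no choice of counters achieves a smaller factor on all distributions. Two questions remain. The structure of Section~\ref{sec:gap} relies on free computation, so learned sum trees might be optimal up to a constant on a word RAM. Also, our lower bound uses word-sized values. It does not cover order statistics, where updates are $\pm1$ and many of them fit in one word.

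\end{document}
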